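# Limits of shifted solves for the generalized Lyapunov equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a symmetric Lyapunov equation with a rank-one constant term, the number of shifted solves needed grows only logarithmically with the condition number. We ask whether solves with $A-\sigma I-\mu N$, or with the matrix-valued shifts of bilinear model reduction, achieve the same for the generalized Lyapunov equation. In general they do not. Let $\rho<1$ be the convergence factor of the fixed-point iteration. For each fixed $d$ and all small $\delta$ and $\epsilon$, we construct large symmetric equations with $1-\rho\asymp\delta$ whose solutions are approximated to relative error $\epsilon$ with rank $O(\log(1/\delta)\log(1/\epsilon))$. Yet every algorithm that accesses the coefficients through products and solves with $d\times d$ shifts needs $\Omega(\delta^{-1/2}\log(1/\epsilon))$ of them, even if it is randomized. The exponent $1/2$ is sharp. For non-symmetric $N$, without access to $N^T$, it can be replaced by any number below $1$. For stable shifts we show that, for every $d$, passing from size $d$ to size $d+1$ can turn the factor $\delta^{-1/2}$ into a polylogarithmic one.

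## 1 Introduction

We study the cost of approximating the solution of the *generalized Lyapunov equation*
$$\mathcal L(X)+\Pi(X)+BB^T=0,\qquad \mathcal L(X):=AX+XA^T,\quad \Pi(X):=\sum_{i=1}^mN_iXN_i^T, \tag{1.1}$$
where $A,N_i\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times r}$. Throughout, $A$ is stable and the spectral radius $\rho:=\rho(\mathcal L^{-1}\Pi)$ is less than one, so the solution is unique.

Large-scale methods for (1.1) build a search space from products with the coefficients and solves with $A-\sigma I$. At the end of their study of residual-based iterations, Breiten and Ringh [7] suggest that vectors of the form $(A-\sigma I-\mu N)^{-1}B$ could be useful, cf. [1]. Such solves see the correction $\Pi$, so one may hope that they remain effective as $\rho\to1$. This leads to the question of this paper. *If $X$ has a good low-rank approximation, can a comparable one be reached with few solves of this type, provided the shifts are chosen ideally?*

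### 1.1 Related work

For $\Pi=0$, $A=A^T$ and $r=1$, Zolotarev's shifts give relative error $\epsilon$ after $O(\log\operatorname{cond}(A)\log(1/\epsilon))$ solves. The same estimate gives the classical bound on the numerical rank of $X$, see [2, 14].

For (1.1), low-rank approximability is known under structural assumptions on the $N_i$ [4, 16]. Solvers include preconditioned Krylov methods [10], bilinear ADI [4], fixed-point iterations [21, 8], the alternating linear scheme (ALS) [18], and the residual-based rational Krylov method [7]. ALS and the compensated splitting of [8] already use linear combinations of $A$, $I$ and the $N_i$. The bilinear iterative rational Krylov algorithm (BIRKA) [3, 15] replaces $\sigma$ and $\mu$ by matrices. We know of no lower bound that covers these methods.

Lower bounds for linear systems in terms of matrix-vector products go back to [19], and were extended to randomized algorithms in [6, 9]. Dereziński, Epperly and Meyer [12] proved the sharp bound $\Omega(\sqrt{\operatorname{cond}}\,\log(1/\epsilon))$ for positive definite systems. Those models contain no solves. We obtain a bound of the same order for (1.1) although exact shifted solves are allowed and the solution has low numerical rank.

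Our construction is inspired by Aharonov–Bohm cages, lattices in which one particle is confined but two interacting particles are not [22]. It uses Clifford algebras, which also appear in the theory of determinantal representations [20]. An irreducible monic pencil is determined up to similarity by its determinants at matrices of all sizes [17]. We exploit that a fixed size is not enough.

### 1.2 Outline and summary of contributions

Section 2 defines rational Krylov spaces with matrix-valued shifts. Section 3 constructs equations with $1-\rho\asymp\delta$ whose solutions are close to low rank but are poorly approximated by certain spaces of rational functions.

Section 4 contains the main results. For each fixed shift size, there are symmetric equations with $m=r=1$ that need $\Omega(\delta^{-1/2}\log(1/\epsilon))$ rounds of solves, even if every round uses all shifts at once (Theorem 4.3). The bound extends to all algorithms with this kind of access (Theorem 4.4). Both theorems have non-symmetric versions with any exponent below $1$.

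In Section 5 we show that for every symmetric equation, $O(k(1-\rho)^{-1/2}\log(1/\epsilon))$ suitably chosen ordinary solves match the best rank-$k$ energy error up to a relative error $\epsilon$ (Theorem 5.2). Hence larger shifts of fixed size do not improve the worst-case exponent. We also show that the suggestion of [7] does work for commuting symmetric coefficients, and that stable shifts form a strict hierarchy (Proposition 5.3 and Theorem 5.4). Section 6 concludes.

The constants in our lower bounds depend on the shift size, and the dimension $n$ is taken sufficiently large.

## 2 Preliminaries

### 2.1 Norms and approximations

We write $\langle X,Y\rangle=\operatorname{trace}(X^*Y)$ and denote the Frobenius norm by $\|\cdot\|$. The error of a best rank-$k$ approximation in this norm is $\varepsilon_k(X)$. For a subspace $\mathcal V$ with orthogonal projector $P_{\mathcal V}$, put
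$$\operatorname{dist}(X,\mathcal V):=\|(I-P_{\mathcal V})X\|.$$
This is a lower bound for the error of any approximation with columns in $\mathcal V$.

If $A$ is stable, then $-\mathcal L^{-1}\Pi$ preserves the positive semidefinite cone. Its spectral radius is therefore one of its eigenvalues [5, Chapter 1].

Equation (1.1) is *symmetric* if $A$ and all $N_i$ are symmetric. In that case $\mathcal M:=-\mathcal L-\Pi$ defines the *energy norm* $\|Y\|_{\mathcal M}^2:=\langle Y,\mathcal M(Y)\rangle$. Since $\mathcal L^{-1}\Pi$ is self-adjoint in the inner product given by $-\mathcal L$,
$$(1-\rho)\langle Y,-\mathcal L(Y)\rangle\le\|Y\|_{\mathcal M}^2\le(1+\rho)\langle Y,-\mathcal L(Y)\rangle. \tag{2.1}$$
The Galerkin approximation in $\mathcal V$ minimizes the energy error among matrices with rows and columns in $\mathcal V$.

### 2.2 Shifts and rational Krylov spaces

**Definition 2.1 (Shift).** A *shift of order $d$* is a tuple $(\hat A,\hat N_1,\dots,\hat N_m)$ of complex $d\times d$ matrices for which
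$$\mathcal S(Y):=AY+Y\hat A+\sum_{i=1}^mN_iY\hat N_i$$
is invertible on $\mathbb C^{n\times d}$. A *solve* is an evaluation of $\mathcal S^{-1}$. The shift is *stable* if $\hat A^*P+P\hat A+\sum_i\hat N_i^*P\hat N_i\preceq0$ for some $P\succ0$.

For $d=1$, a solve applies $(A-\sigma I-\sum_i\mu_iN_i)^{-1}$, and stability means $2\operatorname{Re}\sigma\ge\sum_i|\mu_i|^2$. ADI shifts are stable. So are the ALS shifts of a symmetric equation, since $2w^TAw+\sum_i(w^TN_iw)^2=-\|ww^T\|_{\mathcal M}^2$ for a unit vector $w$. BIRKA with reduced dimension $d$ uses shifts of order $d$. Shifts of lower order are included in those of order $d$ by padding with $\hat A=-I$, $\hat N_i=0$.

**Definition 2.2 (Rational Krylov space).** For $\mathcal V\subseteq\mathbb C^n$ let $\mathcal V^+:=\mathcal V+A\mathcal V+\sum_iN_i\mathcal V$. Let $\mathfrak S_1,\mathfrak S_2,\dots$ be sets of shifts and let $\mathcal K_0:=\operatorname{Range}(B)$. The space $\mathcal K_j$ of *depth* $j$ is spanned by $\mathcal K_{j-1}^+$ and the columns of all $\mathcal S^{-1}(F)$, where the shift is in $\mathfrak S_j$ and $F$ has columns in $\mathcal K_{j-1}^+$. If each set consists of all shifts of order $d$, we write $\mathcal K_j^d$.

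*Remark 2.3.* If an approximation has rows and columns in $\mathcal K_j^1$, then its residual has rows and columns in $(\mathcal K_j^1)^+$. Hence one step of [7, Algorithm 3] increases the depth by at most one. So does one rank-one ALS update, however many inner iterations it takes. The same holds for a fixed-point step with an exact Lyapunov solve. Indeed, the columns of $\mathcal L^{-1}(F)$ lie in the $A$-invariant subspace generated by $F$, which is spanned by the columns of the matrices $(A-\sigma I)^{-1}F$.

## 3 Equations near the stability boundary

Our hard equations are direct sums of small systems taken from a one-parameter family that loses stability at $s=0$.

### 3.1 Critical families

**Definition 3.1 (Critical family).** Let $K(s)$ and $N(s)$ be symmetric $p\times p$ matrices whose entries are real rational functions without a pole at $0$. Let $K(0)\succ0$ and $b\in\mathbb R^p$, and put
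$$\mathcal D_{s,t}(Y):=K(s)Y+YK(t),\qquad \mathcal M_{s,t}(Y):=\mathcal D_{s,t}(Y)-N(s)YN(t).$$
The family is *critical* if $\mathcal M_{0,0}$ is positive semidefinite, its kernel is spanned by one real matrix $Z$, and
$$b^TZb\ne0,\qquad \frac{d}{ds}\langle Z,\mathcal M_{s,s}(Z)\rangle\Big|_{s=0}>0 .$$

In this section we fix a critical family and write $X(s,t):=\mathcal M_{s,t}^{-1}(bb^T)$. The positive constants $c$, $C$, $\delta_0$, and those hidden in $\asymp$, depend only on the family and on the numbers $s_0,\alpha,\tau$ fixed below.

**Lemma 3.2.** *For every sufficiently small $s_0>0$, the following holds for complex $s,t$ with $|s|,|t|\le s_0$.*

*(a) The matrix $-K(s)$ is stable. The operator $\mathcal D_{s,t}^{-1}\mathcal M_{s,t}$ has a simple eigenvalue $\lambda(s,t)=\beta(s+t)+O(|s|^2+|t|^2)$ with $\beta>0$. Its other eigenvalues have real part at least $c$.*

*(b) We have $X(s,t)=G(s,t)/(s+\varphi(t))$, where $G$ and $\varphi$ are analytic, $\|G(s,t)\|\asymp1$, and $\varphi(t)=t+O(|t|^2)$.*

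*Proof.* In the inner product given by $\mathcal D_{0,0}$, the operator $\mathcal D_{0,0}^{-1}\mathcal M_{0,0}$ is self-adjoint and positive semidefinite, and $0$ is a simple eigenvalue. This eigenvalue and its spectral projector continue analytically. Transposition shows that $\lambda(s,t)=\lambda(t,s)$, and first-order perturbation theory gives
$$2\beta=\frac{\frac{d}{ds}\langle Z,\mathcal M_{s,s}(Z)\rangle|_{s=0}}{\langle Z,\mathcal D_{0,0}(Z)\rangle}>0 .$$
The rest of (a) follows by continuity.

Splitting $\mathcal D_{s,t}^{-1}(bb^T)$ with the spectral projector shows that $\lambda(s,t)X(s,t)$ is analytic. Its value at the origin is $(b^TZb)Z/\langle Z,\mathcal D_{0,0}(Z)\rangle\neq0$. By the implicit function theorem, the zero set of $\lambda$ is a graph $s=-\varphi(t)$ with $\varphi'(0)=1$, and $\lambda(s,t)/(s+\varphi(t))$ is analytic and nonzero near the origin. This proves (b). ∎

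We now choose the members of the direct sum. Fix $\alpha\in(1,2]$, put $\vartheta:=(2-\alpha)\pi/2<\pi/2$, and for $\tau>0$ define
$$\psi(z):=\frac{\tau w}{w-1},\qquad w=\Big(\frac{1-z}{1+z}\Big)^{\alpha},\qquad |z|<1 .$$
The function $\psi$ is injective, has its only pole at $0$, and extends continuously to the unit circle. For $z=e^{\mathrm ix}$ with $|x|\le\pi$ we have $-w=|\tan(x/2)|^\alpha e^{\pm\mathrm i\vartheta}$. Hence
$$|\psi(e^{\mathrm ix})|\le\tau,\qquad|\arg\psi(e^{\mathrm ix})|\le\vartheta,\qquad|\psi(e^{\mathrm ix})|\asymp|x|^\alpha. \tag{3.1}$$
For $\alpha=2$ this is simply $\psi(e^{\mathrm ix})=\tau\sin^2(x/2)$.

Let $\Sigma:=\{s:|s|\le2\tau,\ |\arg s|\le\vartheta\}$. By Lemma 3.2 we can fix $\tau\le s_0/3$ so small that
$$\operatorname{Re}\lambda(s,t)\asymp|s|+|t|,\qquad\operatorname{Re}\varphi(t)\asymp|t|\qquad(s,t\in\Sigma). \tag{3.2}$$
For $0<\delta\le\tau$ and $J\ge1$, take the nodes $s_j:=\delta+\psi(e^{2\pi\mathrm ij/J})\in\Sigma$, $j=1,\dots,J$. Consider the equation with $m=r=1$ and
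$$A=-\operatorname{diag}\big(K(s_j)\big)_{j},\qquad N_1=\operatorname{diag}\big(N(s_j)\big)_{j},\qquad B=J^{-1/2}(b^T,\dots,b^T)^T. \tag{3.3}$$
For $\alpha=2$ it is real and symmetric.

For $\alpha<2$ we read the transposes in (1.1) as conjugate transposes. The non-real nodes come in conjugate pairs, and applying the unitary matrix $2^{-1/2}\left(\begin{smallmatrix}I&I\\-\mathrm iI&\mathrm iI\end{smallmatrix}\right)$ to each pair makes the data real. If $K$ is constant, this leaves $A$ unchanged. Our norms, ranks and search spaces respect this change of basis, so we compute with (3.3).

The $(i,j)$ block of the solution is $X(s_i,\bar s_j)/J$.

### 3.2 Approximation by low rank and by rational functions

**Lemma 3.3.** *For $\delta\le\delta_0$ and all $J$, the matrix $A$ in (3.3) is stable, and*
$$\|A\|_2,\ \|A^{-1}\|_2,\ \|N_1\|_2\le C,\qquad c\delta\le1-\rho\le C\delta, \tag{3.4}$$
$$\varepsilon_k(X)\le C\exp\Big(-\frac{ck}{\log(1/\delta)}\Big)\|X\|\qquad(k\ge0). \tag{3.5}$$

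*Proof.* Stability and the norm bounds follow from Lemma 3.2(a) and compactness. The operator $I+\mathcal L^{-1}\Pi$ is the direct sum of the operators $\mathcal D_{s_i,\bar s_j}^{-1}\mathcal M_{s_i,\bar s_j}$. Since $\rho$ is an eigenvalue of $-\mathcal L^{-1}\Pi$, the number $1-\rho$ is the smallest real part of their eigenvalues. Now (3.4) follows from (3.2) and $\min_j|s_j|=\delta$.

For (3.5) we use a standard dyadic Taylor expansion. Cover $\{s\in\Sigma:|s|\ge\delta\}$ by $O(\log(1/\delta))$ discs $|s-\xi|\le\frac14\operatorname{Re}\xi$ with $\xi\in\Sigma$, and assign each node to one disc containing it. On the concentric disc of twice the radius, Lemma 3.2(b) and (3.2) give $\|X(s,t)\|\asymp1/(|\xi|+|t|)$ for $t\in\Sigma$.

By Cauchy's estimates, the first $l$ Taylor terms in $s$ about $\xi$ approximate $X(s,t)$ on the smaller disc with error at most $C2^{-l}\|X(s,t)\|$. After this replacement, the block rows assigned to one disc have rank at most $pl$. We obtain a matrix of rank $O(l\log(1/\delta))$ with relative error at most $C2^{-l}$. ∎

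For a polynomial $D$ of degree at most $L$ without zeros in $|s|<s_0$, define
$$\mathcal V(D,L):=\Big\{\big(f(s_j)/D(s_j)\big)_{j=1}^J:\ f\in\mathbb C[s]^p,\ \deg f\le L\Big\}.$$
The next lemma shows that these spaces converge slowly. Its first step is a classical Blaschke product argument, cf. [23].

**Lemma 3.4.** *Let $\delta\le\delta_0$ and $L\ge0$. If $J$ is sufficiently large, depending on $\delta$ and $L$, then for all such $D$,*
$$\operatorname{dist}(X,\mathcal V(D,L))\ge c\exp(-CL\delta^{1/\alpha})\|X\| .$$

*Proof.* Put $h:=\delta^{1/\alpha}$. Let $\omega$ be the image of normalized arc length on the unit circle under $z\mapsto\delta+\psi(z)$.

*Step 1: one pole.* Let $|y-\delta|\le\delta$. Let $g$ be a rational function with at most $L'$ poles on the Riemann sphere, counted with multiplicity, and none in $|s|<s_0$. We claim that
$$\int\Big|\frac1{s+y}-g(s)\Big|^2d\omega(s)\ge\frac{ch}{\delta^2}\,e^{-CL'h}. \tag{3.6}$$

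The equation $\psi(\zeta)=-\delta-y$ means $w=(\delta+y)/(\tau+\delta+y)$. For small $\delta$ we have $|w|\asymp\delta$ and $|\arg w|\le\pi/4$. Hence $\zeta=(1-w^{1/\alpha})/(1+w^{1/\alpha})$ is its unique solution in the unit disc, and
$$1-|\zeta|^2\asymp|1-\zeta^2|\asymp h,\qquad|\psi'(\zeta)|=\frac{2\alpha\tau|w|}{|w-1|^2|1-\zeta^2|}\asymp\frac\delta h .$$

The function $g(\delta+\psi(z))$ has at most $L'$ poles in the disc. They lie in the set $\{|\psi|\ge2\tau\}$, which by (3.1) is a compact subset of the open disc, independent of $\delta$. Let $\Theta$ be the Blaschke product with these poles as zeros. Each zero $a$ satisfies
$$1-\Big|\frac{\zeta-a}{1-\bar a\zeta}\Big|^2=\frac{(1-|a|^2)(1-|\zeta|^2)}{|1-\bar a\zeta|^2}\le Ch ,$$
so $|\Theta(\zeta)|^2\ge e^{-CL'h}$ for small $\delta$, after enlarging $C$. Moreover,
$$\Theta(z)\Big(\frac1{\delta+\psi(z)+y}-g(\delta+\psi(z))\Big)=\frac{\Theta(\zeta)}{\psi'(\zeta)(z-\zeta)}+g_1(z),$$
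where $g_1$ is analytic in the disc and continuous up to the circle. On the circle, $|\Theta|=1$ and the two terms on the right are orthogonal. The first has squared $L^2$ norm $|\Theta(\zeta)|^2/(|\psi'(\zeta)|^2(1-|\zeta|^2))$. This gives (3.6).

*Step 2: the kernel.* By (3.1), the set $T:=\{t\in\operatorname{supp}\omega:|t-\delta|\le\delta/2\}$ has $\omega(T)\asymp h$. For $t\in T$ and small $\delta$, the number $y:=\varphi(\bar t)$ satisfies $|y-\delta|\le\delta$.

By Cramer's rule, the entries of $X(\cdot,\bar t)$ are rational functions with at most $L_0$ poles, where $L_0$ depends only on the family. By Lemma 3.2(b), their only possible pole in $|s|<s_0$ is a simple one at $-y$, and some entry has a residue of modulus at least $c$ there. We apply (3.6) to this entry with $L'=L+L_0$ and integrate over $T$:
$$\int\min_F\int\Big\|X(s,\bar t)-\frac{F(s)}{D(s)}\Big\|^2d\omega(s)\,d\omega(t)\ge\frac{ch^2}{\delta^2}e^{-CLh}. \tag{3.7}$$
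Here $F$ ranges over $p\times p$ matrix polynomials of degree at most $L$. On the other hand, $\|X(s,\bar t)\|^2\le C/(|s||t|)$ on $\Sigma\times\Sigma$. Since $\alpha>1$,
$$\iint\|X(s,\bar t)\|^2d\omega(s)\,d\omega(t)\le C\Big(\int_0^\pi\frac{dx}{\delta+x^\alpha}\Big)^2\le\frac{Ch^2}{\delta^2}. \tag{3.8}$$

*Step 3: discretization.* If $\omega$ is replaced by the uniform distribution on $s_1,\dots,s_J$, the left-hand sides of (3.7) and (3.8) become $\operatorname{dist}(X,\mathcal V(D,L))^2$ and $\|X\|^2$.

With the normalization $D(0)=1$, the admissible $D$ form a compact set, and $|D|\ge3^{-L}$ on $\Sigma$. Hence the discrete inner products between the functions $s^l/D(s)$, $0\le l\le L$, and the entries of $X(s,\bar t)$ converge as $J\to\infty$, uniformly in $D$ and $t\in\operatorname{supp}\omega$. The limiting Gram matrices of the $s^l/D(s)$ are uniformly positive definite, because $\omega$ has infinite support. The inner minimum therefore converges uniformly to a continuous function of $(D,t)$. Thus (3.7) and (3.8) hold for large $J$ up to a factor two, uniformly in $D$. Dividing them proves the lemma. ∎

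## 4 Lower bounds for arbitrary shifts

By Lemma 3.4, a solve helps only if it creates a pole in the variable $s$ close to the origin. We now construct a critical family for which no solve of order $d$ creates a pole at a new location.

### 4.1 A family with constant determinant

Fix $d$, and let $\ell>d$ be a multiple of $4$. Index the unit vectors $e_\Lambda$ of $\mathbb R^{2^\ell}$ by the subsets $\Lambda$ of $[\ell]:=\{1,\dots,\ell\}$, and define the Clifford generators by
$$\gamma_ie_\Lambda:=(-1)^{|\{j\in\Lambda:\,j<i\}|}\,e_{\Lambda\triangle\{i\}},\qquad i=1,\dots,\ell .$$
These matrices are symmetric, square to $I$, and anticommute. Their ordered products $\gamma_\Lambda:=\prod_{i\in\Lambda}\gamma_i$ satisfy $\gamma_\Lambda e_\emptyset=e_\Lambda$, and so form a basis of the algebra they generate. The product $\gamma_{[\ell]}$ is symmetric because $\ell(\ell-1)/2$ is even. Therefore $u=u(\theta):=\cos\theta\,e_\emptyset+\sin\theta\,e_{[\ell]}$ satisfies
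$$u^T\gamma_\Lambda u=\begin{cases}1,&\Lambda=\emptyset,\\ \sin2\theta,&\Lambda=[\ell],\\0,&\text{otherwise.}\end{cases} \tag{4.1}$$

With the orthogonal projectors $P_i:=(I+\gamma_i)/2$, put
$$K_c:=\operatorname{diag}\big(\ell I,(\ell+1)I,\dots,2\ell I\big),\qquad N_c:=\begin{pmatrix}0&P_1&\cdots&P_\ell\\P_1&0&\cdots&0\\\vdots&\vdots&&\vdots\\P_\ell&0&\cdots&0\end{pmatrix}.$$
Since $\|N_c\|_2^2\le\ell$, the operator $\mathcal M_c(W):=K_cW+WK_c-N_cWN_c$ is positive definite. We regard $u$ as a vector supported in the leading block and add one coordinate:
$$K:=\begin{pmatrix}\kappa&0\\0&K_c\end{pmatrix},\qquad N_\theta:=\begin{pmatrix}\nu&u(\theta)^T\\u(\theta)&N_c\end{pmatrix},\qquad b:=e_1 .$$
The size is $p=1+(\ell+1)2^\ell$. The real parameters $\kappa$ and $\nu$ are chosen in Lemma 4.2.

**Lemma 4.1.** *For all $H_0,H_1\in\mathbb C^{d\times d}$, the determinant of $K\otimes I+I\otimes H_0-N_\theta\otimes H_1$ is independent of $\theta$.*

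*Proof.* The determinant is a polynomial in $H_0,H_1$, so we may assume that these matrices are small. Then all inverses below exist. With $S_c:=K_c\otimes I+I\otimes H_0-N_c\otimes H_1$, the determinant equals
$$\det(S_c)\,\det\big(\kappa I+H_0-\nu H_1-H_1(u^T\otimes I)S_c^{-1}(u\otimes I)H_1\big).$$
Only the leading block of $S_c^{-1}$ enters. It is the inverse of the Schur complement
$$S:=I\otimes(\ell I+H_0)-\sum_{i=1}^\ell P_i\otimes H_1\big((\ell+i)I+H_0\big)^{-1}H_1 .$$

By the Cayley–Hamilton theorem, $((\ell+i)I+H_0)^{-1}=\sum_{a=0}^{d-1}c_{ia}H_0^a$ for some scalars $c_{ia}$. Let $\mathcal A$ be the unital algebra generated by the $d$ matrices $\eta_a:=\sum_ic_{ia}\gamma_i$. Then $S$ lies in $\mathcal A\otimes\mathbb C^{d\times d}$, and so does $S^{-1}$, which is a polynomial in $S$.

Each $\eta_a\eta_{a'}+\eta_{a'}\eta_a$ is a multiple of $I$. Hence $\mathcal A$ is spanned by products of at most $d$ of the $\eta_a$, and lies in the span of the $\gamma_\Lambda$ with $|\Lambda|\le d<\ell$. By (4.1), $(u^T\otimes I)S^{-1}(u\otimes I)$ does not depend on $\theta$. ∎

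In contrast, stability of the generalized Lyapunov operator does depend on $\theta$.

**Lemma 4.2.** *There are $\kappa>0$, $\nu$, $\theta_0$ and a choice of sign such that $K(s):=K$, $N(s):=N_{\theta_0\pm2\arctan s}$ and $b$ form a critical family. The matrix $(1+s^2)N(s)$ is a polynomial of degree at most two.*

*Proof.* The last statement follows from the half-angle formulas.

We first show that $\Phi(\theta):=\langle uu^T,\mathcal M_c^{-1}(uu^T)\rangle$ is not constant. The Neumann series for $\mathcal M_c^{-1}$ converges and gives
$$\Phi(\theta)=\sum_{j\ge0}\int_{\mathbb R_+^{j+1}}\big(u^Te^{-t_0K_c}N_ce^{-t_1K_c}\cdots N_ce^{-t_jK_c}u\big)^2dt .$$
The leading block of the matrix product is a linear combination of the $\gamma_\Lambda$. Let $g_j(t)$ and $\tilde g_j(t)$ be the coefficients of $I$ and $\gamma_{[\ell]}$. By (4.1), $\Phi(\theta)$ is the squared norm of $g+\sin(2\theta)\tilde g$ in $\bigoplus_jL^2(\mathbb R_+^{j+1})$. It thus suffices to show that $\tilde g\ne0$.

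The matrices $e^{-tK_c}$ span the same space as the projectors $E_0,\dots,E_\ell$ onto the diagonal blocks. If $\tilde g_{2\ell}$ vanished identically, then by multilinearity so would the coefficient of $\gamma_{[\ell]}$ in the leading block of
$$E_0N_cE_1N_cE_0\,N_cE_2N_cE_0\cdots N_cE_\ell N_cE_0 .$$
But this block is $P_1P_2\cdots P_\ell$, and the coefficient is $2^{-\ell}$. We can therefore fix $\theta_0$ with $\Phi'(\theta_0)\ne0$.

Next put $2\kappa=\nu^2+a$, and write a real $p\times p$ matrix as $Y=\left(\begin{smallmatrix}y&w^T/\nu\\v/\nu&W\end{smallmatrix}\right)$. Multiplying out gives
$$\begin{aligned}\langle Y,KY+YK-N_\theta YN_\theta\rangle={}&ay^2+\tfrac12\|v\|^2+\tfrac12\|w\|^2-2y\,u^T(v+w)\\&+\langle W,\mathcal M_c(W)\rangle-2y\,u^TWu-\nu^{-1}R_1+\nu^{-2}R_2,\end{aligned}$$
where
$$\begin{aligned}R_1&=v^TN_cv+w^TN_cw+2v^TN_cWu+2u^TWN_cw,\\R_2&=v^T(\tfrac a2I+K_c)v+w^T(\tfrac a2I+K_c)w-2(u^Tv)(u^Tw).\end{aligned}$$
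This quadratic form in $(y,v,w,W)$ depends analytically on $(a,\theta,\nu^{-1})$. At $\nu^{-1}=0$ it is positive definite on the hyperplane $y=0$, and its minimum over $y=1$ is $a-4-\Phi(\theta)$.

Near the point $(4+\Phi(\theta_0),\theta_0,0)$, the form remains positive definite on $y=0$, and its minimum $\chi(a,\theta,\nu^{-1})$ over $y=1$ is analytic. At that point $\chi=0$, $\partial_a\chi=1$ and $\partial_\theta\chi\ne0$. By the implicit function theorem, for large $\nu$ there is an $a$ such that $\kappa>0$, and $\chi=0$ and $\partial_\theta\chi\neq0$ at $(a,\theta_0,\nu^{-1})$.

For these parameters the form is positive semidefinite. Its kernel is spanned by the minimizer $Z$, which has $b^TZb=y=1$. Since $Z$ is a minimizer, the $\theta$-derivative of the form at the fixed matrix $Z$ equals $\partial_\theta\chi$. We choose the sign that makes the derivative with respect to $s$ positive. ∎

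### 4.2 Rational Krylov spaces

**Theorem 4.3.** *Let $d\ge1$ and $\alpha\in(1,2]$. There are $c,C,\delta_0>0$, depending only on $d$ and $\alpha$, with the following property. For every $\delta\in(0,\delta_0]$ and every integer $q\ge0$ there is a real equation (1.1) with $m=r=1$ and $A=A^T\prec0$ that satisfies (3.4) and (3.5), and for which*
$$\operatorname{dist}(X,\mathcal K_j^d)\ge c\exp(-Cj\delta^{1/\alpha})\|X\|,\qquad j=0,\dots,q. \tag{4.2}$$
*For $\alpha=2$ the equation is symmetric.*

*Proof.* Take (3.3) for the family of Lemma 4.2, with $s_0<1$. Lemma 3.3 gives (3.4) and (3.5).

For a shift of order $d$, the operator $\mathcal S$ is the direct sum over the nodes of
$$\mathcal S_s(Y):=-KY+Y\hat A+N(s)Y\hat N_1,\qquad Y\in\mathbb C^{p\times d}.$$
Apply Lemma 4.1 with $H_0=-\hat A^T$ and $H_1=\hat N_1^T$. The rational function $\det\mathcal S_s$ is constant for real $s$, hence constant. It is nonzero because $\mathcal S$ is invertible. By Cramer's rule, $(1+s^2)^{pd-1}\mathcal S_s^{-1}$ is a polynomial in $s$ of degree at most $2(pd-1)$.

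This denominator is the same for all shifts. Passing from $\mathcal V$ to $\mathcal V^+$ costs one more factor $1+s^2$ and two degrees. By induction,
$$\mathcal K_j^d\subseteq\mathcal V\big((1+s^2)^{pdj},\,2pdj\big).$$
For $J$ large enough, Lemma 3.4 gives (4.2). ∎

Thus relative error $\epsilon$ requires depth at least $C^{-1}\delta^{-1/\alpha}\log(c/\epsilon)$, if $q$ is chosen at least this large. By (3.5), rank $O(\log(1/\delta)\log(1/\epsilon))$ would suffice. For comparison, the fixed-point iteration has asymptotic convergence factor $\rho$ per unit of depth, which corresponds to the limiting value $\alpha=1$.

### 4.3 Arbitrary algorithms

Definition 2.2 takes right-hand sides from the current space. We now remove this restriction. An *algorithm with $q$ queries of order $d$* is given $B$. In each query it chooses any $F\in\mathbb C^{n\times d}$ and any shift of order $d$, and receives $AF$, $N_1F$ and $\mathcal S^{-1}(F)$. It then outputs a matrix $\tilde X$ of any rank. Its choices may depend measurably on earlier answers and on random numbers. The model gives no access to $N_1^T$, which matters only in the non-symmetric case.

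The proof uses the familiar device of hiding the problem by a random rotation, cf. [9, 12].

**Theorem 4.4.** *Let $d,\alpha,\delta,q$ and the constants be as in Theorem 4.3. There is a probability distribution on real equations with $m=r=1$, $A=A^T\prec0$, (3.4) and (3.5), all symmetric if $\alpha=2$, such that every algorithm with $q$ queries of order $d$ has*
$$\mathbb E\,\frac{\|X-\tilde X\|}{\|X\|}\ge\frac c4\exp(-Cq\delta^{1/\alpha}).$$

*Proof.* Let $(A_0,N_0,B_0)$ be the equation from Theorem 4.3, of size $n_0$ and with solution $X_0$. Its spaces $\mathcal K_j^d$ are closed under conjugation. Let $\mathcal K_j$ denote their real parts. Put $M:=4dqn_0+4$, and let $U$ be a Haar-distributed orthogonal matrix on $\mathbb R^{n_0}\otimes\mathbb R^M$. Define
$$A=U(A_0\otimes I)U^T,\qquad N_1=U(N_0\otimes I)U^T,\qquad B=U(B_0\otimes e_1).$$
The solution is $X=UX'U^T$ with $X':=X_0\otimes e_1e_1^T$, and (3.4) and (3.5) are preserved. By conditioning on its random numbers, we may assume that the algorithm is deterministic.

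We disclose extra information so that, after $j$ queries, the following holds for a space
$$\mathcal E=\mathcal K_j\otimes e_1+\mathbb R^{n_0}\otimes\mathcal W .$$

1. The disclosed information determines $\mathcal W$, the restriction $U|_{\mathcal E}$, and all answers so far. Given this information, $U$ is uniformly distributed over the orthogonal extensions of $U|_{\mathcal E}$.
2. The space $\mathcal W\subseteq\mathbb R^M$ is spanned by $2djn_0$ independent standard Gaussian vectors.

For $j=0$ we disclose $B$ and take $\mathcal W=\{0\}$. Note that disclosing $Ux$ or $U^Tx$ for a known vector $x$ leaves $U$ uniformly distributed over the remaining extensions.

Given the next query $F$, we treat the $2d$ real and imaginary parts of its columns in turn. For each, choose a known unit vector $f\perp U\mathcal E$ such that this part lies in $U\mathcal E+\mathbb Rf$. Then $U^Tf$ is uniform on the unit sphere of $\mathcal E^\perp$. Scale it by an independent $\chi$-distributed length with $\dim\mathcal E^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $\mathcal E$. The result $g$ is a standard Gaussian vector, independent of the past. Disclose $g$, regard it as an $n_0\times M$ matrix, and add its rows to $\mathcal W$. Then disclose $U$ on the enlarged space $\mathcal E$, which contains $U^Tf$.

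Now $U^TF$ is known and has columns in the complexification of $\mathcal E$. In unrotated coordinates, the answers are therefore known and have columns in the complexification of $\mathcal K_{j+1}\otimes e_1+\mathbb R^{n_0}\otimes\mathcal W$. Disclosing $U$ on this space completes the induction.

After $q$ queries, $\dim\mathcal E^\perp\ge2n_0$. The range $\mathcal T$ of $(I-P_{\mathcal E})X'$ has dimension at most $n_0$. So there is an orthogonal matrix $Q$, determined by the disclosed information, that fixes $\mathcal E$ pointwise and satisfies $Q\mathcal T\perp\mathcal T$. The columns of $QX'Q^T$ are orthogonal to $\mathcal T$. Projecting onto $\mathcal T$ gives
$$\|X'-QX'Q^T\|\ge\|(I-P_{\mathcal E})X'\|=\operatorname{dist}(X_0,\mathcal K_q)\,\|(I-P_{\mathcal W})e_1\| .$$
Given the disclosed information, $\tilde X$ is fixed, and $U$ and $UQ$ have the same distribution. By the triangle inequality, the conditional expectation of $\|X-\tilde X\|$ is at least half the right-hand side. Finally,
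$$\mathbb E\|(I-P_{\mathcal W})e_1\|\ge\mathbb E\|(I-P_{\mathcal W})e_1\|^2=1-\frac{2dqn_0}M\ge\frac12,$$
and (4.2) finishes the proof. ∎

*Remark 4.5.* For $\alpha=2$ and $\epsilon\le\delta$, the resulting bound on the number of queries is attained on these equations, up to a constant factor, without any solves. Indeed, $\operatorname{cond}(\mathcal M)=O(1/\delta)$ by (2.1) and (3.4). So the conjugate gradient method reaches relative error $\epsilon$ in $j=O(\delta^{-1/2}\log(1/\epsilon))$ steps. The rows and columns of its iterates lie in the space generated from $B$ by at most $j$ products. In the coordinates of (3.3), this space lies in $\mathcal V((1+s^2)^j,2j)$. Its dimension is at most $p(2j+1)$, so $O(j)$ matrix-vector products suffice.

## 5 Upper bounds and stable shifts

### 5.1 Ordinary shifts attain the exponent 1/2

The next lemma extends the symmetrization argument of [18, Lemma 2.3] and [7, Section 3.1] from rank one to any rank. It is a matrix form of the Beurling–Deny inequality, cf. [11].

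**Lemma 5.1.** *Let $A$ and all $N_i$ be symmetric, with no assumption on $\rho$, and put $\mathcal J(Y):=\langle Y,\mathcal M(Y)\rangle-2\langle Y,BB^T\rangle$. For real $Y$, the matrices $Y_L:=(YY^T)^{1/2}$ and $Y_R:=(Y^TY)^{1/2}$ satisfy $\mathcal J(Y_L)+\mathcal J(Y_R)\le2\mathcal J(Y)$.*

*Proof.* By the singular value decomposition, $Y=FG^T$ with $F^TF=G^TG$, $Y_L=FF^T$ and $Y_R=GG^T$. In the difference of the two sides, the terms with $A$ cancel because $F^TF=G^TG$. What remains is
$$2\mathcal J(Y)-\mathcal J(Y_L)-\mathcal J(Y_R)=\sum_{i=1}^m\|F^TN_iF-G^TN_iG\|^2+2\|B^T(F-G)\|^2\ge0.\qquad∎$$

**Theorem 5.2.** *Let (1.1) be symmetric, let $1\le k\le n$, and let $\varepsilon_k^{\mathcal M}$ be the smallest energy error of a matrix of rank at most $k$. For every $j\ge1$ there are $jk$ vectors*
$$v_l=(A-\sigma_lI)^{-1}f_l,\qquad\sigma_l>0,\qquad f_l\in\operatorname{Range}(B)+\sum_{i=1}^mN_i\operatorname{Span}\{v_1,\dots,v_{l-1}\},$$
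*such that the Galerkin approximation $\hat X$ in their span satisfies*
$$\|X-\hat X\|_{\mathcal M}^2\le(\varepsilon_k^{\mathcal M})^2+8e^{-2j\sqrt{2(1-\rho)}}\|X\|_{\mathcal M}^2 .$$

*Proof.* Write a best approximation as $Y_*W^T$, where $W\in\mathbb R^{n\times k}$ has orthonormal columns and $\hat A:=W^TAW$ is diagonal. Put $\hat N_i:=W^TN_iW$. Then $Y_*W^T$ is the $\mathcal M$-orthogonal projection of $X$ onto $\{YW^T:Y\in\mathbb R^{n\times k}\}$, so
$$-AY_*-Y_*\hat A-\sum_iN_iY_*\hat N_i=BB^TW .$$

Apply the conjugate gradient method to this equation, starting from zero, with preconditioner $\mathcal P(Y):=-AY-Y\hat A$. The iterate $Y_j$ is a linear combination of $Z_1,\dots,Z_j$, where
$$Z_1=\mathcal P^{-1}(BB^TW),\qquad Z_{l+1}=\mathcal P^{-1}\Big(\sum_iN_iZ_l\hat N_i\Big).$$
Since $\hat A$ is diagonal and negative definite, the $jk$ columns of these matrices have the required form.

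By (2.1), the preconditioned condition number is at most $2/(1-\rho)$. The standard conjugate gradient estimate and Pythagoras' theorem give, for $Y:=Y_jW^T$,
$$\|X-Y\|_{\mathcal M}^2\le(\varepsilon_k^{\mathcal M})^2+4e^{-2j\sqrt{2(1-\rho)}}\|X\|_{\mathcal M}^2 .$$
The squared energy error differs from $\mathcal J$ by a constant, and $Y_R$ has rank at most $k$. So Lemma 5.1 yields
$$\|X-Y_L\|_{\mathcal M}^2\le2\|X-Y\|_{\mathcal M}^2-(\varepsilon_k^{\mathcal M})^2 .$$
The rows and columns of $Y_L$ lie in the span of the $v_l$, so the Galerkin approximation is at least as accurate. ∎

Theorem 5.2 is an existence result, since its shifts depend on a best approximation. Its exponent $1/2$ cannot be lowered, even if one allows all shifts of a fixed order, any power of $k$, and logarithmic factors.

To see this, take the symmetric equations of Theorem 4.3, for which $c\sqrt\delta\|Y\|\le\|Y\|_{\mathcal M}\le C\|Y\|$. By (3.5), some $k=O(\log^2(1/\delta))$ gives $\varepsilon_k^{\mathcal M}\le\delta\|X\|_{\mathcal M}$. But relative energy error $2\delta$ implies relative Frobenius error $O(\sqrt\delta)$, which by (4.2) requires depth $\Omega(\delta^{-1/2}\log(1/\delta))$.

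### 5.2 When the rate of the linear case is recovered

Shifts are effective when their order matches the block structure of the coefficients.

**Proposition 5.3.** *Let (1.1) be symmetric, and suppose that an orthogonal matrix brings $A$ and all $N_i$ to block diagonal form with $d\times d$ blocks. For every $k\ge1$ there are $k$ solves with stable shifts of order $d$, and right-hand sides with columns in $\operatorname{Range}(B)$, whose results span a space $\mathcal V$ with*
$$\operatorname{dist}(X,\mathcal V)\le\sqrt{k+1}\,\varepsilon_k(X).$$

*Proof.* Let $U=(U_1,U_2,\dots)$ be the orthogonal matrix, with $U_l\in\mathbb R^{n\times d}$. For $\hat A=U_l^TAU_l$ and $\hat N_i=U_l^TN_iU_l$ we have $\mathcal M(YU_l^T)=-\mathcal S(Y)U_l^T$. Hence $\mathcal S$ is invertible. The shift is stable with $P=U_l^T\mathcal M^{-1}(I)U_l\succ0$. Multiplying (1.1) by $U_l$ gives $XU_l=-\mathcal S^{-1}(BB^TU_l)$, so each column of $XU$ is produced by one solve.

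By [13], every matrix has $k$ columns such that projection onto their span has squared Frobenius error at most $k+1$ times that of a best rank-$k$ approximation. Apply this to $XU$. ∎

For $d=1$, this shows that the vectors $(A-\sigma I-\mu N)^{-1}B$ suggested in [7] are nearly optimal when $A$ and $N$ are symmetric and commute. The final theorem shows that, for stable shifts, the order in Proposition 5.3 cannot be lowered even by one.

**Theorem 5.4.** *For every $d\ge1$ there are $c,C,\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0]$ and every $q\geq0$ there is a symmetric equation with $m=r=1$, (3.4) and (3.5), such that:*

*(a) If each $\mathfrak S_j$ consists of at most two stable shifts of order $d$, for instance a conjugate pair, then*
$$\operatorname{dist}(X,\mathcal K_j)\ge c\,e^{-Cj\sqrt\delta}\,\|X\|,\qquad j=0,\dots,q .$$

*(b) For every $k\ge1$, some $k$ solves with stable shifts of order $d+1$ span a space $\mathcal V$ with*
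$$\operatorname{dist}(X,\mathcal V)\le C\sqrt{k+1}\,e^{-ck/\log(1/\delta)}\|X\| .$$

*Proof.* Let $p=d+1$. Take a diagonal matrix $K_0$ with distinct entries, a symmetric matrix $N_0$ with positive entries, and $b\ne0$. The operator $\mathcal M_0(Y):=K_0Y+YK_0-N_0YN_0$ is represented by a symmetric matrix with negative off-diagonal entries. By Perron's theorem, its smallest eigenvalue is simple and has an entrywise positive eigenvector $Z$. Adding a multiple of $I$ to $K_0$, we make this eigenvalue zero. The diagonal of $\mathcal M_0(Z)=0$ then shows that $K_0\succ0$.

By Lemma 5.1 with $B=0$, the matrix $Z_L$ also lies in the kernel, so $Z=Z_L\succeq0$. Suppose $Zv=0$. Then $v^T\mathcal M_0(Z)v=0$ gives $ZN_0v=0$, and $\mathcal M_0(Z)v=0$ gives $ZK_0v=0$. So $\ker Z$ is $K_0$-invariant and hence spanned by coordinate vectors. Since $Z$ has no zero column, $Z\succ0$.

It follows that $K(s):=K_0+sI$, $N(s):=N_0$ and $b$ form a critical family. Since $Z$ has rank $d+1$, it also follows that
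$$2\beta_0:=\min\big\{\langle W,\mathcal M_0(W)\rangle:\ W\in\mathbb C^{p\times p},\ \|W\|=1,\ \operatorname{rank}W\le d\big\}>0 .$$
Take (3.3) with $\alpha=2$ and $s_0\le\beta_0$. Lemma 3.3 and Proposition 5.3 give (3.4), (3.5) and (b).

For (a), consider a stable shift of order $d$ and $\mathcal S_s(Y):=-(K_0+sI)Y+Y\hat A+N_0Y\hat N_1$. A similarity transformation of the shift does not change $\det\mathcal S_s$, so we may assume $\hat A^*+\hat A+\hat N_1^*\hat N_1\preceq0$. Suppose $\mathcal S_s(Y)=0$ with $Y\ne0$, and put $W:=YY^*$. Multiplying by $Y^*$ and adding the adjoint gives
$$\begin{aligned}\mathcal M_0(W)+2\operatorname{Re}(s)W&=Y(\hat A+\hat A^*)Y^*+N_0Y\hat N_1Y^*+Y\hat N_1^*Y^*N_0-N_0WN_0\\&\preceq-(N_0Y-Y\hat N_1^*)(N_0Y-Y\hat N_1^*)^*\preceq0 .\end{aligned}$$
Taking the inner product with $W\succeq0$, which has rank at most $d$, shows that $\operatorname{Re}s\le-\beta_0$.

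Thus $\det\mathcal S_s$ is a polynomial of degree $pd$ without zeros in $|s|<s_0$. By Cramer's rule and induction, $\mathcal K_j\subseteq\mathcal V(D,j(2pd+1))$, where $D$ is the product of the determinants of all shifts used. Lemma 3.4 is uniform in $D$, so it gives (a) for large $J$. ∎

*Remark 5.5.* The equations in this proof need no special algebraic identities. Their coefficients are $A=-(I\otimes K_0+T\otimes I)$ and $N_1=I\otimes N_0$, where $T$ has the eigenvalues $\delta+\tau\sin^2(\pi j/J)$ of a shifted periodic second-difference matrix. They describe a discretized reaction–diffusion system with $d+1$ species and a point input. Two species already defeat all stable scalar shifts.

## 6 Conclusions and outlooks

Low-rank approximability of a generalized Lyapunov equation does not imply that a few shifted solves can find the approximation. For symmetric equations, the worst-case number of ideally chosen solves per unit of rank is $(1-\rho)^{-1/2}$, up to logarithmic factors. The exponent is the same for ordinary shifts, for two-parameter shifts, and for matrix shifts of any fixed order. Larger shifts do help when their order matches the block structure of the coefficients.

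Two questions remain open. The family of Section 4 is non-generic and has size exponential in $d$, whereas size $d+1$ suffices against stable shifts. We do not know the smallest size that defeats all shifts of order $d$. We also do not know whether the count in Theorem 5.2 can be achieved, up to logarithmic factors, by an algorithm that must find its own shifts.
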